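\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1]{\par\smallskip\noindent\textit{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
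\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

\title{\LARGE \bf Exact Observability Conditions and Minimal Source Trajectories for Graph SLAM-Based Calibration of Multiple Microphone Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous microphone arrays can be calibrated with a moving sound source by graph simultaneous localization and mapping (SLAM). The existing observability analysis gives one necessary and one sufficient condition for the Fisher information matrix (FIM) to be nonsingular. We work in the same model, with source odometry, known emission times, unknown clock offsets and drifts, and no array located at a source position. We replace the two conditions by an exact geometric criterion, and then turn to global uniqueness from noise-free data. We determine all source trajectories that give a nonsingular FIM, and all that give a unique calibration, for almost every placement of the arrays. Six suitably placed sound events give both properties for every placement of two or more arrays, whereas five events guarantee neither. For almost every trajectory to give these guarantees, eight and nine events, respectively, are necessary and sufficient. If directions of arrival at the reference array are also used, the numbers six, eight and nine all become four.
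\end{abstract}

\section{INTRODUCTION}

Distributed microphone arrays can localize and track sound sources once their relative positions, orientations and clocks are known. Methods for estimating these quantities from directions of arrival (DOA) and time differences of arrival (TDOA) include \cite{Plinge}, \cite{Wozniak} and \cite{Zhang}. Whether the data determine the unknowns at all depends on how the source moves. For a single asynchronous array, this question was studied through the FIM of a SLAM formulation in \cite{Su}.

For multiple arrays, He et al.\ \cite{He} stated a necessary rank condition and a sufficient one. They also showed that a nonsingular FIM requires five sound events, and listed several degenerate motions. The journal version \cite{Wang} allows unequal emission intervals and states the sufficient condition with a stronger hypothesis. A gap remains between the two conditions. Moreover, both are local, and both depend on the array positions, which are unknown when the trajectory is chosen.

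Two neighboring problems are better understood. DOA measurements of known points amount to camera resection. Its singular configurations, the danger cylinder and the twisted cubic or horopter, are classical; see \cite{Buchanan}, \cite{Pascual}. Ranges with one unknown offset amount to global positioning. For non-coplanar satellites, Boutin and Kemper \cite{BK} characterized ambiguity by means of hyperboloid sheets. They proved that five distinct non-coplanar satellites determine almost every user position, and that almost every set of eight determines every position. They also gave explicit conditions for uniqueness at every position. Their model has no clock drift, and the linear system they use for five satellites no longer suffices when a drift and a sixth event are added.

In this paper, we close the gap left in \cite{He}, \cite{Wang} with a formula for the nullity of the FIM (Theorem~\ref{t1}). We then decide, for every trajectory, whether almost every placement of the arrays has a nonsingular FIM, and whether almost every placement is globally identifiable (Theorem~\ref{t2}). Finally, we find the exact numbers of events that guarantee these properties for all placements (Theorems~\ref{t3}--\ref{t5}). The results hold under the model of Section~II and are summarized in Table~\ref{tab}. Proofs are collected in the Appendix.

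\begin{table}[t]
\caption{Least number of sound events, for any $N\ge2$ and any emission times. Only Model II uses the DOA at the reference array.}
\label{tab}
\centering
\begin{tabular}{ll|cc|cc}
 & & \multicolumn{2}{c|}{Model I} & \multicolumn{2}{c}{Model II}\\
Trajectory & Placement & FIM & unique & FIM & unique\\ \hline
some & a.e. & 5 & 6 & 3 & 3\\
some & every & 6 & 6 & 4 & 4\\
a.e. & every & 8 & 9 & 4 & 4
\end{tabular}
\end{table}

\textbf{Notation}: The Euclidean norm is $|\cdot|$, the all-ones vector is $\one$, and $\ii$ is the imaginary unit. Semicolons stack entries vertically. ``Almost every'' (a.e.) and ``null'' refer to Lebesgue measure. Given a unit vector $\bn$, we identify $\bn^\perp$ with $\CC$ so that $\bn\times$ acts as multiplication by $\ii$, and write $\bv=(v_\perp,v_\parallel)\in\CC\times\R$.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

\subsection{The Graph SLAM Model}

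There are $N\ge2$ static arrays. Array $i$ has position $\bp_i$, orientation $\bR_i\in SO(3)$, clock offset $\tau_i$ and clock drift $\delta_i$. Array 1 is the reference, so $\bp_1=\zero$, $\bR_1=\mathbf I$ and $\tau_1=\delta_1=0$. The source emits at known times $t_1<\dots<t_K$ from unknown points $\bs^1,\dots,\bs^K\in\R^3$, none of which is an array position. In units where the speed of sound is one, the ideal measurements are
\begin{align}
&\bR_i^\T(\bs^k-\bp_i)/|\bs^k-\bp_i| &&\text{(DOA)},\label{doa}\\
&|\bs^k-\bp_i|-|\bs^k|+\tau_i+\delta_it_k &&\text{(TDOA)},\label{tdoa}\\
&\bs^{k+1}-\bs^k &&\text{(odometry)}.\label{odo}
\end{align}

In \emph{Model I}, (\ref{doa}) and (\ref{tdoa}) are available for $i\ge2$. This is the model of \cite{He}, where $t_k=k\Delta_t$, and of the rank theorems of \cite{Wang}. In \emph{Model II}, (\ref{doa}) is also available for $i=1$, as in the measurement vector and the algorithm of \cite{Wang}.

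Odometry determines the source positions up to a common translation. We therefore write
\[
\bs^k=\ba_k-\bq_1,\qquad \bp_i=\bq_i-\bq_1 .
\]
We call $\ba=(\ba_1,\dots,\ba_K)$ the \emph{trajectory}, and let $\nu$ be the number of distinct points in it. A \emph{placement} is a tuple $(\bq_1,\dots,\bq_N)\in\Omega^N$, where $\Omega=\R^3\setminus\{\ba_1,\dots,\ba_K\}$. Arrays may coincide, but none of our negative results depends on this.

\subsection{The FIM and Problem Statement}

Let $\bx$ collect the unknowns, let $\mathbf g(\bx)$ collect the ideal measurements, and let $\bJ$ be the Jacobian of $\mathbf g$. Under additive Gaussian noise with fixed covariance $\mathbf W>0$, the FIM is $\bJ^\T\mathbf W^{-1}\bJ$, which has the same kernel as $\bJ$. We differentiate on $SO(3)$ itself. The Euler angles of \cite{He} give the same rank unless a pitch angle has cosine zero, in which case the coordinates are singular.

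We call $\bx$ \emph{regular} if $\bJ$ has full column rank. We call it \emph{identifiable} if $\mathbf g(\bx')=\mathbf g(\bx)$ implies $\bx'=\bx$, that is, if no other parameter gives the same distribution of the data. By Proposition~\ref{p1} and Theorem~\ref{t5}(i) below, neither property depends on the values of $\bR_i,\tau_i,\delta_i$. For a given trajectory we may thus apply both terms to placements. A trajectory is \emph{universal} if every placement is regular and identifiable.

\textit{Problem:} Characterize the regular placements. Find the trajectories for which almost every placement is regular or identifiable, and the number of events needed to cover every placement.

\section{MAIN RESULTS}

Throughout, $N\ge2$ and the times $\bt=[t_1;\dots;t_K]$ are fixed but arbitrary.

\subsection{Conditions for Observability}

For $\bq\in\Omega$, put $\br_k=\ba_k-\bq$, $\rho_k(\bq)=|\br_k|$ and $\bb_k(\bq)=\br_k/|\br_k|$. Let $\Pi$ be the orthogonal projector of $\R^K$ onto $\spn(\one,\bt)^\perp$, and define
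\[
\ff(\bq)=\Pi\brho(\bq),\qquad \bB(\bq)=\Pi[\bb_1^\T;\dots;\bb_K^\T].
\]
Thus $\ff$ is the part of the ranges that no clock error can imitate, and its Jacobian is $-\bB$.

The velocities of an array that leave all its DOAs stationary form the space
\[
\mathcal N(\bq)=\{(\bv,\bom):\ \bv+\bom\times\br_k\in\R\br_k\text{ for all }k\}.
\]
We call $\bq$ \emph{critical} if $\mathcal N(\bq)\ne\{\zero\}$. A point $\bq'\in\Omega\setminus\{\bq\}$ is a \emph{twin} of $\bq$ if some $\bQ\in SO(3)$ satisfies $\bb_k(\bq')=\bQ\bb_k(\bq)$ for all $k$.

\begin{proposition}\label{p1}
Let $\ba$ be non-collinear.

(i) The kernel of $\bJ$ is isomorphic to the space of all $\bv_1\in\R^3$ and $(\bv_i,\bom_i)\in\mathcal N(\bq_i)$, $i\ge2$, such that $\bB(\bq_i)\bv_i=\bB(\bq_1)\bv_1$. In Model II, one also requires $\bv_1=\zero$.

(ii) A placement $(\bq_i)$ is not identifiable if and only if there is a different placement $(\bq_i')$ such that, for every $i\ge2$, $\bq_i'$ is $\bq_i$ or a twin of it, and
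\[
\ff(\bq_i')-\ff(\bq_i)=\ff(\bq_1')-\ff(\bq_1).
\]
In Model II, one also requires $\bq_1'=\bq_1$.
\end{proposition}

The next proposition is the classical horopter description of singular resection, in the form needed here.

\begin{proposition}\label{p2}
Let $\ba$ be non-collinear. Then $\dim\mathcal N(\bq)\le1$, and a.e.\ $\bq$ is not critical. A point $\bq$ is critical if and only if, for some unit vector $\bom$ and some $\bv$ with $v_\perp\neq0$, the coordinates $\br_k=(\zeta_k,z_k)$ relative to $\bom$ satisfy
\begin{equation}\label{horo}
\zeta_k=\frac{v_\perp}{\lambda_k-\ii},\qquad \lambda_kz_k=v_\parallel,\qquad\lambda_k\in\R
\end{equation}
for all $k$. In that case $(\bv,\bom)$ spans $\mathcal N(\bq)$.
\end{proposition}

The curve (\ref{horo}) lies on a circular cylinder. It is a twisted cubic if $v_\parallel\ne0$, and a circle together with a line otherwise. For $i\geq 2$, set $\be_i=\bB(\bq_i)\bv$ if $\bq_i$ is critical, with $\bv$ as in (\ref{horo}), and set $\be_i=\zero$ otherwise. Let $n_0$ be the number of $i\ge2$ for which $\bq_i$ is critical and $\be_i=\zero$.

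\begin{theorem}\label{t1}
Let $\ba$ be non-collinear. In Model II, $\dim\ker\bJ=n_0$. In Model I,
\begin{equation}\label{nullity}
\dim\ker\bJ=\bigl(3-\rank\bB(\bq_1)\bigr)+n_0+\eta,
\end{equation}
where
\[
\eta=\dim\Bigl(\range\bB(\bq_1)\cap\bigcap_{i=2}^N\R\be_i\Bigr)\in\{0,1\}.
\]
\end{theorem}

The necessary condition of \cite[Theorem 2]{He} and \cite[Theorem 2]{Wang} asks that certain blocks $\bar{\mathbf T}$ and $\bar{\mathbf L}_i$ have full column rank. This says that the first two terms of (\ref{nullity}) vanish. It is therefore also sufficient, with exactly one exception: all non-reference arrays are critical, and their vectors $\be_i$ span the same line in $\range\bB(\bq_1)$. Section~IV shows that the exception occurs for every $N$.

The next result has no genericity assumption on the trajectory or on the emission times.

\begin{theorem}\label{t2}
(i) In Model I, a.e.\ placement is regular if and only if $K\ge5$, $\nu\ge4$ and $\ba$ is non-collinear.

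(ii) In Model I, a.e.\ placement is identifiable if and only if $K\ge6$, $\nu\ge5$ and $\ba$ is non-coplanar.

(iii) In Model II, each of the two properties holds for a.e.\ placement if and only if $\ba$ is non-collinear.
\end{theorem}

A suitable trajectory has no exceptional placements at all.

\begin{theorem}\label{t3}
(i) In Model II, every non-collinear trajectory that visits some point twice is universal.

(ii) In Model I, a trajectory is universal if it visits some point twice and one of its points lies in the three-dimensional interior of its convex hull.

(iii) Let $K=6$, and let $\ba_1=\ba_6$ be interior to the tetrahedron $\ba_2\ba_3\ba_4\ba_5$. Put $\bu_k=(\ba_k-\ba_1)/|\ba_k-\ba_1|$, and let $(\mathbf m,\sigma)$ be the unique solution of $\mathbf m^\T\bu_k=t_k-\sigma$, $k=2,\dots,5$. If
\begin{equation}\label{robust}
|\mathbf m|<\max(|t_1-\sigma|,|t_6-\sigma|),
\end{equation}
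then all trajectories in a neighborhood of $\ba$ in $\R^{18}$ are universal in Model I. Such an $\ba$ exists for every $\bt$.

(iv) The least $K$ for which some trajectory makes every placement regular is six in Model I and four in Model II. The same holds with ``identifiable'' in place of ``regular''.
\end{theorem}

By (iii), the source need not return exactly to its starting point. More events are needed in Model I if the trajectory is not designed.

\begin{theorem}\label{t4}
In Model I, a.e.\ trajectory in $\R^{3K}$ makes every placement regular if and only if $K\ge8$. It makes every placement identifiable if and only if $K\ge9$. In Model II, each of these two statements holds if and only if $K\ge4$.
\end{theorem}

\subsection{Cases When Observability Fails}

The following cases supply the necessity parts of Theorems~\ref{t2} and~\ref{t3}.

\begin{theorem}\label{t5}
(i) In either model, if $\ba$ is collinear, then no placement is regular or identifiable.

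(ii) In Model I, if $K\le4$ or $\nu\le3$, then no placement is regular.

(iii) In Model I, let $\ba$ lie in a plane. A placement is not regular if $\bq_1$ is in that plane, and is not identifiable otherwise.

(iv) In Model I, let $\ba$ be non-coplanar, with $\nu=4$ or $K=5$. Then some placement is not regular, and the non-identifiable placements have positive measure.

(v) In Model II, if $K=3$, then some placement is not regular and some placement is not identifiable.
\end{theorem}

\section{EXAMPLES}

The examples below are verified exactly and use $t_k=k$ unless stated otherwise.

\subsection{Observable Cases}

Let the source start at the center of a regular tetrahedron, visit the four vertices in any order, and return to the center. This trajectory is universal by Theorem~\ref{t3}(ii). Here $\sum\bu_k=\zero$ and $\sum\bu_k\bu_k^\T=\frac43\mathbf I$, which give $\sigma=7/2$ and $|\mathbf m|=\sqrt{15}/2<5/2$. Hence (\ref{robust}) holds, and all nearby trajectories are universal too. In Model II, one closed circuit of a triangle is universal.

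\subsection{Unobservable Cases}

(i) Five distinct points in a plane, not all on a line, make a.e.\ placement regular in Model I. Yet no regular placement is identifiable, by Theorem~\ref{t5}(iii).

(ii) We now realize $\eta=1$ in Model I, for any $N$. Let $K=5$, $\sigma_k=(k-3)/4$, $\theta_k=2\arcsin\sigma_k$, and
\begin{gather*}
\ba_k=[\cos\theta_k;\sin\theta_k;0],\qquad\bq_1=[1;0;1],\\
\bq_i=[\cos\phi_i;\sin\phi_i;0]\quad(i\ge2),
\end{gather*}
with distinct $\phi_i\in(\pi/3,\pi)$.

At $\bq_1$ we have $\rho_k^2=1+4\sigma_k^2$, and
\[
\rho_k[1,\sigma_k,\bb_k^\T]=\bigl[\rho_k,\sigma_k\rho_k,-2\sigma_k^2,2\sigma_k\sqrt{1-\sigma_k^2},-1\bigr].
\]
The columns that are even in $\sigma_k$ span $1,\rho_k,\rho_k^2$. They are independent because $\rho_k$ takes three values. The two odd columns are independent because $\rho_k/\sqrt{1-\sigma_k^2}$ increases with $|\sigma_k|$. Thus $\rank\bB(\bq_1)=3$ and $\range\bB(\bq_1)=\range\Pi$.

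Sliding $\bq_i$ along the circle turns all its bearings at the same rate, by the inscribed angle theorem. So $\bq_i$ is critical. Differentiating $\rho_k(\bq_i)=2\sin((\phi_i-\theta_k)/2)$ gives, up to a nonzero factor,
\begin{equation}\label{ei}
\be_i=\cos\tfrac{\phi_i}2\,\Pi\bigl(\sqrt{1-\sigma_k^2}\bigr)_k+\sin\tfrac{\phi_i}2\,\Pi(\sigma_k)_k .
\end{equation}
The second term vanishes, and the first does not, by strict concavity. Hence $n_0=0$, $\eta=1$, and the FIM is singular.

For $N\ge3$, the hypotheses of \cite[Theorem 3]{He}, as printed, reduce to full column rank of $\bar{\mathbf T}$ and of all $\bar{\mathbf L}_i$. This example is therefore a counterexample to that statement.

The version in \cite[Theorem 3]{Wang} is correct. It requires some $[\bar{\mathbf L}_j,\bar{\mathbf T}]$ to have full column rank, that is, some pair of arrays $(1,j)$ to be regular by itself. This is not necessary. To see this, change $t_5$ slightly, so that $\rank\bB(\bq_1)$ remains 3. The two projected vectors in (\ref{ei}) become independent: in a linear relation, the first four events force the first coefficient to vanish, and the fifth event then forces the second. By (\ref{nullity}), the placement is now regular for every $N\ge3$, although no pair $(1,j)$ is.

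\section{CONCLUSION}

For SLAM-based calibration of microphone arrays with source odometry, clock offsets and clock drifts, we have characterized when the FIM is nonsingular. We have also classified the trajectories that calibrate almost every placement, and found the least numbers of events that calibrate every placement. In particular, a six-event loop from the center of a tetrahedron through its vertices can be chosen without knowledge of the array positions, provided no array sits at an emission point. These results concern rank and uniqueness. They do not bound the estimation error, and finding the best-conditioned universal trajectory remains open.

\section*{APPENDIX}

We use standard facts on semialgebraic sets \cite{BCR}. Projection does not increase dimension. A set that projects to a base of dimension $d$, with fibers of dimension at most $e$, has dimension at most $d+e$. A subset of $\R^n$ of dimension less than $n$ is null.

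\begin{pf}{Proof of Proposition \ref{p1}}
(i) The odometry rows force all $\dot\bs^k$ to equal one vector, which we call $-\bv_1$. Put $\bv_i=\dot\bp_i+\bv_1$ and $\dot\bR_i=[\bom_i]_\times\bR_i$. With $\br_k=\ba_k-\bq_i$, the derivative of $\bR_i^\T(\bs^k-\bp_i)$ is $-\bR_i^\T(\bv_i+\bom_i\times\br_k)$. So the DOA rows of array $i$ vanish exactly when $(\bv_i,\bom_i)\in\mathcal N(\bq_i)$.

The TDOA rows read
\[
\bb_k(\bq_i)^\T\bv_i-\bb_k(\bq_1)^\T\bv_1=\dot\tau_i+\dot\delta_it_k .
\]
They have a solution $(\dot\tau_i,\dot\delta_i)$, necessarily unique, exactly when $\bB(\bq_i)\bv_i=\bB(\bq_1)\bv_1$. In Model II, $\bv_1$ must also be parallel to every $\bb_k(\bq_1)$. Two of these are non-parallel, so $\bv_1=\zero$.

(ii) Parameters with the same odometry can be written with the same $\ba$. Equality of the DOAs means $\bb_k(\bq_i')=\bR_i'\bR_i^\T\bb_k(\bq_i)$. Equality of the TDOAs for some $\tau_i',\delta_i'$ is the stated equation for $\ff$. In Model II, two non-parallel bearing lines give $\bq_1'=\bq_1$. Finally, if the placements agree, then two non-parallel bearings determine $\bR_i$ and two times determine $\tau_i,\delta_i$, so that $\bx'=\bx$.
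\end{pf}

\begin{pf}{Proof of Proposition \ref{p2}}
For $(\bv,\bom)\in\mathcal N(\bq)$, write
\begin{equation}\label{lam}
\bv+\bom\times\br_k=\lambda_k\br_k .
\end{equation}
Take three non-collinear points of $\ba$, labeled $1,2,3$. A rigid velocity field that vanishes at all three is zero, so $(\lambda_1,\lambda_2,\lambda_3)$ determines $(\bv,\bom)$. Also,
\begin{equation}\label{flex}
(\br_j-\br_k)^\T(\lambda_j\br_j-\lambda_k\br_k)=0 .
\end{equation}
With $x_{jk}=(\br_j-\br_k)^\T\br_j$, these are the three equations $x_{jk}\lambda_j+x_{kj}\lambda_k=0$.

No equation is trivial, since $x_{jk}+x_{kj}=|\ba_j-\ba_k|^2$. Each omits a different unknown, so they are not all proportional. Hence $\dim\mathcal N(\bq)\le1$. The determinant of the system is $\pm(x_{12}x_{23}x_{31}+x_{21}x_{32}x_{13})$. This polynomial in $\bq$ is nonzero at the circumcenter, where all $x_{jk}>0$. So a.e.\ $\bq$ is not critical.

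A nonzero solution of (\ref{lam}) with $\bom=\zero$ would make $\ba$ collinear, so we may take $|\bom|=1$. Then (\ref{lam}) is equivalent to (\ref{horo}). If $v_\perp=0$, then all $\zeta_k$ vanish and $\ba$ is again collinear.
\end{pf}

\begin{pf}{Proof of Theorem \ref{t1}}
By Propositions \ref{p1} and \ref{p2}, a kernel vector consists of $\bv_1$ and one scalar $c_i$ for each critical $\bq_i$, $i\ge2$. The constraints are $\bB(\bq_1)\bv_1=c_i\be_i$ for these $i$, and $\bB(\bq_1)\bv_1=\zero$ if some $\bq_i$ with $i\ge2$ is not critical.

In Model II, $\bv_1=\zero$, which leaves $n_0$ free scalars. In Model I, map a kernel vector to $\bB(\bq_1)\bv_1$. The image of this map is the intersection that defines $\eta$. Its kernel has dimension $3-\rank\bB(\bq_1)+n_0$.
\end{pf}

Four lemmas prepare the remaining proofs. Let $\ba$ be non-collinear, let $\bq'$ be a twin of $\bq$ with rotation $\bQ$, and put $\bd=\bq'-\bq$. Then $\ba$ lies in the set
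\begin{equation}\label{tw}
\Gamma=\{\bq+\br:\ (\mathbf I-\mu\bQ)\br=\bd\text{ for some }\mu>0\},
\end{equation}
where $\ba_k$ has parameter $\mu_k=\rho_k(\bq')/\rho_k(\bq)$. Non-collinearity gives $\bQ\ne\mathbf I$. Let $\bn$ be the axis of $\bQ$ and $\vartheta\in(0,2\pi)$ its angle. In coordinates $\br=(\zeta,z)$ relative to $\bn$, the set $\Gamma$ is given by
\begin{equation}\label{twc}
\zeta=\zeta(\mu):=\frac{d_\perp}{1-\mu e^{\ii\vartheta}},\qquad(1-\mu)z=d_\parallel .
\end{equation}
Non-collinearity also gives $d_\perp\ne0$. On $\Gamma$, define $\gamma=|\br-\bd|-|\br|$.

For a critical point $\bq$, let $\Gamma$ instead be the curve (\ref{horo}) translated by $\bq$, and define $\gamma=\bv^\T\br/|\br|$ on it.

\begin{lemma}\label{l1}
In both cases, $\Gamma$ has dimension at most one and lies on a circular cylinder or a plane. On $\Gamma$, the function $\gamma$ takes each nonzero value at most twice, and its zeros lie on a line.
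\end{lemma}

\begin{pf}{Proof}
In (\ref{horo}), $\zeta$ runs over a circle, and $\lambda\ne0$ determines the point. Points with $\lambda=0$ lie on a line. By (\ref{lam}), $\gamma=\lambda|\br|$, so
\[
\gamma^2=v_\parallel^2+|v_\perp|^2\lambda^2/(1+\lambda^2).
\]
Thus $\gamma$ determines $\lambda^2$, and vanishes only for $\lambda=0$.

In (\ref{twc}), the M\"obius map $\zeta(\mu)$ sends $\R\cup\{\infty\}$ bijectively to a circle through $0$, or to a line through $0$ if $\vartheta=\pi$. Each $\mu\ne1$ determines the point, and points with $\mu=1$ lie on a line. We have $\gamma=(\mu-1)|\br|$ and
\begin{equation}\label{diff}
\zeta(\mu)-\zeta(1)=(\mu-1)\zeta(\mu)\,\frac{e^{\ii\vartheta}}{1-e^{\ii\vartheta}} .
\end{equation}
With $Y=d_\parallel^2/|1-e^{\ii\vartheta}|^2$, it follows that
\begin{equation}\label{gam}
|\gamma|=|1-e^{\ii\vartheta}|\sqrt{Y+|\zeta(\mu)-\zeta(1)|^2}.
\end{equation}
At most two points of a circle or line are at a given distance from a point on it, which proves the claim.
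\end{pf}

\begin{lemma}\label{l2}
(i) If $\ba$ is non-coplanar, a.e.\ $\bq$ has no twin.

(ii) If $\ba$ is non-collinear, a.e.\ $\bq$ has no twin $\bq'$ with $\ff(\bq')=\ff(\bq)$.
\end{lemma}

\begin{pf}{Proof}
By deleting events, we may assume $K=4$ in (i) and $K=3$ in (ii). Discard all $\bq$ in the plane of the triangle $\ba_1\ba_2\ba_3$. Also discard the three planes through a vertex that are perpendicular to the opposite side.

For a twin of a remaining $\bq$ we have $\vartheta\ne\pi$, since otherwise $\bq$ and the triangle are coplanar by (\ref{twc}). Moreover, $\mu_1,\mu_2,\mu_3$ are distinct. Indeed, $\mu_j=\mu_k\ne1$ gives $\ba_j=\ba_k$. If $\mu_j=\mu_k=1$, then $\bn$ is parallel to $\ba_j-\ba_k$, $d_\parallel=0$, and the third vertex has $z=0$, so $\bq$ was discarded.

The three vertices therefore project along $\bn$ to distinct points of a circle $C_\bn$. This circle depends only on $\bn$, and it contains the projection $q_\perp$ of $\bq$. It suffices to show that the semialgebraic set of pairs $(\bn,\bq)$ that occur has dimension at most two.

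\emph{Case $d_\parallel=0$.} At least two vertices have $z=0$. Thus $\bn$ is perpendicular to a side, which confines it to three great circles. For each such $\bn$, the point $\bq$ lies above $C_\bn$ at the height of a vertex. The dimension is at most two.

\emph{Case $d_\parallel\ne0$.} By (\ref{twc}), the height $q_\parallel+z$ on $\Gamma$ is a M\"obius function $M$ of the projection $q_\perp+\zeta$. Its values at the three vertices determine it, so $M$ depends only on $\bn$. Taking $\mu=\infty$ shows that $\bq$ lies on the graph of $M$ over $C_\bn$, which is a curve.

For (i), it remains to confine $\bn$ to a curve. Define linear forms $c_k(\bn)$ by $\sum c_k=0$ and $\sum c_k\ba_k=\bn$. All four projections lie on $C_\bn$, where the squared norm agrees with an affine function. Hence
\[
\textstyle\sum_{k=1}^4c_k(\bn)\,|\bn\times\ba_k|^2=0 .
\]
This cubic form in $\bn$ is not zero. At $\bn=(\ba_1+\ba_2+\ba_3)/3-\ba_4$, it equals the variance of the three vectors $\bn\times\ba_k$, $k\le3$, which is positive.

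For (ii), we show that each $\bn$ admits only finitely many $\bq$. The pole of $M$ is $p=q_\perp+\zeta(1)\in C_\bn$. By (\ref{diff}), the residue there has modulus $H=\sqrt Y\,|q_\perp-p|$. The quantities $p$ and $H$ depend only on $\bn$, as do the distances $L_k$ from $p$ to the projected vertices. The vector
\begin{equation}\label{w3}
\mathbf w=[t_3-t_2;\ t_1-t_3;\ t_2-t_1]
\end{equation}
spans $\range\Pi$ and has no zero entry. By (\ref{gam}), the equality $\ff(\bq')=\ff(\bq)$ implies
\[
\textstyle\sum_{k=1}^3\pm w_k\sqrt{Y+L_k^2}=0
\]
for some choice of signs.

The $L_k$ are not all equal, so one of them differs from both others. Square roots with different branch points are linearly independent. The left side is therefore a nonzero analytic, semialgebraic function of $Y>0$, and has finitely many zeros. Each zero determines $|q_\perp-p|=H/\sqrt Y$, and hence at most two points $\bq$.
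\end{pf}

For distinct points $\ba_1,\dots,\ba_n$, let $P_k(\bq)=(\ba_k-\bq)^\T(\ba_k-\bq)$ and
\[
X=\{(\bq,\by)\in\CC^3\times\CC^n:\ y_k^2=P_k(\bq)\text{ for all }k\}.
\]
For $\varepsilon\in\{\pm1\}^n$, write $\varepsilon\brho$ for the vector with entries $\varepsilon_k\rho_k$.

\begin{lemma}\label{l3}
(i) The variety $X$ is irreducible, and the square-free monomials in $\by$ are independent over $\CC[\bq]$ on $X$. A polynomial that is not identically zero on $X$ is nonzero at $(\bq,\varepsilon\brho(\bq))$ for all $\varepsilon$ and a.e.\ $\bq\in\R^3$.

(ii) For four distinct points, not all on a line, the matrix with rows $[1,\bb_k^\T]$ is invertible for a.e.\ $\bq$. For five such points, so is the matrix with rows $[1,t_k,\bb_k^\T]$.
\end{lemma}

\begin{pf}{Proof}
(i) The $P_k$ are irreducible and pairwise non-proportional, so no nonempty product of distinct $P_k$ is a square in $\CC(\bq)$. Their square roots thus generate a field extension of degree $2^n$, whose automorphisms are the sign changes. The ring $\CC[\bq,\by]/(y_k^2-P_k)_k$ is free over $\CC[\bq]$ on the square-free monomials. It therefore embeds in this field and is a domain. The product of the $2^n$ conjugates of a nonzero element is a nonzero polynomial in $\bq$, whose real zero set is null.

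(ii) Multiply row $k$ by $\rho_k$ and expand along the first column, or the first two columns. The determinants become
\[
\sum_j\pm\rho_j\Delta_j\quad\text{and}\quad\sum_{j<k}\pm(t_k-t_j)\rho_j\rho_k\Delta_{jk}.
\]
Here each $\Delta$ is the determinant of the three remaining vectors $\ba_l-\bq$. For a non-collinear triple, it is a nonzero polynomial. Now apply (i).
\end{pf}

The next lemma is the main step of Theorem~\ref{t2}. Its proof moves to a branch of $X$ on which some ranges are negative, chosen so that every complex competing solution must be real.

\begin{lemma}\label{l4}
Let $K=\nu=6$ and let $\ba$ be non-coplanar. For a.e.\ $\bq$, the equality $\ff(\bq')=\ff(\bq)$ implies $\bq'=\bq$.
\end{lemma}

\begin{pf}{Proof}
Let $E$ be the set of $(\bq,\by)\in X$ for which there are $\bq'\in\CC^3$ and $(\alpha,\beta)\in\CC^2\setminus\{0\}$ with
\[
(\bq',\by')\in X,\qquad\by'=\by+\alpha\one+\beta\bt .
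\]
By Chevalley's theorem, projections of constructible sets are constructible \cite{Harris}. As $X$ is irreducible, $E$ either contains a nonempty Zariski open subset of $X$ or lies in a proper subvariety. We exclude the first alternative.

\emph{Step 1: an equation for $\beta$.} The vectors $\mathbf c\in\R^6$ with $\sum c_k=0$ and $\sum c_k\ba_k=\zero$ form a plane. For each of them, $\sum c_ky_k^2$ is constant on $X$. Choose a basis $\mathbf c_1,\mathbf c_2$ with $\mathbf c_1^\T\bt=0$, and set
\begin{align*}
A_j&=\textstyle\sum_k c_{jk}y_k,& C_j&=\textstyle\sum_k c_{jk}t_ky_k,\\
m_j&=\textstyle\sum_k c_{jk}t_k,& l_j&=\textstyle\sum_k c_{jk}t_k^2 .
\end{align*}
At a point of $E$, the identities $\sum_k c_{jk}(y_k'^2-y_k^2)=0$ read
\begin{equation}\label{two}
2(A_j+m_j\beta)\alpha+(2C_j+l_j\beta)\beta=0,\quad j=1,2,
\end{equation}
with $m_1=0$. Since $(\alpha,\beta)\ne0$, the determinant of the displayed coefficients vanishes. This gives
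\begin{equation}\label{quad}
\kappa\beta^2+\Lambda(\by)\beta+2D(\by)=0,
\end{equation}
where $\kappa=m_2l_1$, $\Lambda=2m_2C_1+l_1A_2-l_2A_1$, and
\begin{align*}
D(\by)&=A_2C_1-A_1C_2\\
&=\sum_{j<k}(t_k-t_j)(c_{2j}c_{1k}-c_{2k}c_{1j})\,y_jy_k .
\end{align*}

\emph{Step 2: choice of a branch.} The times are distinct and $\mathbf c_1,\mathbf c_2$ are independent. So $D$ is a nonzero quadratic form without square terms. On $\{\pm1\}^6$ it has mean zero and is not identically zero, and hence takes both signs. Fix $\varepsilon$ with $D(\varepsilon)\ne0$ and $\kappa D(\varepsilon)\le0$.

Let $\bq$ be real with $r=|\bq|$ large, and let $\by=\varepsilon\brho(\bq)=r\varepsilon+O(1)$. Then
\begin{equation}\label{asy}
\Lambda(\by)=O(r),\qquad D(\by)=r^2D(\varepsilon)+O(r).
\end{equation}
By Lemma~\ref{l3}, $A_1\ne0$ for a.e.\ such $\bq$. Suppose that $A_1\neq0$ and $(\bq,\by)\in E$.

\emph{Step 3: the competing solution is real.} If $\kappa\ne0$, the discriminant $\Lambda^2-8\kappa D$ of (\ref{quad}) is positive. If $\kappa=0$, then (\ref{quad}) is a real linear equation with nonzero constant term. In both cases $\beta$ is real. By (\ref{two}) with $j=1$, so is $\alpha$, and hence so is $\by'$. Differences of the equations $y_k'^2=P_k(\bq')$ show that all $(\ba_k-\ba_1)^\T\bq'$ are real. As $\ba$ is non-coplanar, $\bq'$ is real. Therefore $\by'=\varepsilon'\brho(\bq')$ for some sign vector $\varepsilon'$.

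\emph{Step 4: contradiction.} Among six indices there are $j\ne k$ with $(\varepsilon_j,\varepsilon_j')=(\varepsilon_k,\varepsilon_k')$. The triangle inequality gives
\[
|\beta||t_j-t_k|\le|y_j'-y_k'|+|y_j-y_k|\le2|\ba_j-\ba_k| .
\]
Thus $\beta$ is bounded independently of $r$. For large $r$, this contradicts (\ref{quad}) and (\ref{asy}).

So $(\bq,\varepsilon\brho(\bq))\notin E$ for a set of $\bq$ of positive measure. By Lemma~\ref{l3}, $E$ contains no nonempty Zariski open set, and therefore lies in a proper subvariety. By the same lemma, $(\bq,\brho(\bq))\notin E$ for a.e.\ $\bq$. For these $\bq$, the equality $\ff(\bq')=\ff(\bq)$ gives $\brho(\bq')=\brho(\bq)$. Distances to non-coplanar points determine a point, so $\bq'=\bq$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{t2}}
Necessity follows from Theorem~\ref{t5}(i)--(iv), whose proof below does not use the present theorem. We prove sufficiency.

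(i) By Proposition~\ref{p2} and Theorem~\ref{t1}, it suffices that $\rank\bB(\bq)=3$ for a.e.\ $\bq$. Equivalently, the rows $[1,t_k,\bb_k^\T]$ must have rank five. If $\nu\ge5$, apply Lemma~\ref{l3}(ii) to five distinct points that are not all on a line. If $\nu=4$, some point is visited twice. The difference of its two rows is a nonzero multiple of $[0,1,\zero^\T]$, and the four-point case of Lemma~\ref{l3}(ii) applies.

(ii) By Proposition~\ref{p1} and Lemma~\ref{l2}(i), it suffices that $\ff(\bq)$ determines a.e.\ $\bq$. If $\nu\ge6$, apply Lemma~\ref{l4} to six distinct non-coplanar points. If $\nu=5$, suppose that $\brho(\bq')=\brho(\bq)+\alpha\one+\beta\bt$. A repeated point forces $\beta=0$, which is the situation of \cite[Theorem 5.1]{BK}. Explicitly, a nonzero affine dependence $\mathbf c$ of the five points gives $\alpha\sum c_k\rho_k(\bq)=0$, as in (\ref{two}). The sum is nonzero for a.e.\ $\bq$ by Lemma~\ref{l3}, so $\alpha=0$ and $\bq'=\bq$.

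(iii) Regularity follows from Proposition~\ref{p2} and Theorem~\ref{t1}. Identifiability follows from Proposition~\ref{p1} and Lemma~\ref{l2}(ii).
\end{pf}

\begin{pf}{Proof of Theorem \ref{t3}}
(i) Suppose that a non-collinear trajectory is not universal in Model II. By Proposition~\ref{p1}, it lies on one of the sets $\Gamma$ of Lemma~\ref{l1}, and for some $\alpha,\beta$,
\begin{equation}\label{star}
\gamma(\ba_k)=\alpha+\beta t_k\quad\text{for all }k .
\end{equation}
A repeated point forces $\beta=0$. Then $\ba$ is collinear by Lemma~\ref{l1}, a contradiction.

(ii) A subset of a circular cylinder or of a plane has no point in the interior of its convex hull. By Lemma~\ref{l1}, there are thus no critical points and no twins. If $\ba$ is not universal, Proposition~\ref{p1} leaves two possibilities:
\begin{itemize}
\item $\ff(\bp)=\ff(\bp')$ for distinct $\bp,\bp'\in\Omega$, in which case we put $\bn=(\bp-\bp')/|\bp-\bp'|$;
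\item $\bB(\bp)\bn=\zero$ for some $\bp\in\Omega$ and some unit vector $\bn$, in which case we put $\bp'=\bp$.
\end{itemize}
Define
\[
S(\bxi)=|\bxi-\bp|+|\bxi-\bp'|,\quad \ell(\bxi)=\bn^\T(2\bxi-\bp-\bp'),
\]
and $G=\ell/S$, so that $|G|\le1$. In the first case, $G=(|\bxi-\bp'|-|\bxi-\bp|)/|\bp-\bp'|$. In the second, $G(\ba_k)=\bn^\T\bb_k(\bp)$. In both cases there are $\alpha,\beta$ with
\begin{equation}\label{G}
G(\ba_k)=\alpha+\beta t_k\quad\text{for all }k .
\end{equation}

Reverse $\bn$ if necessary, so that $G(\ba_1)\ge0$. Then $\psi=G(\ba_1)S-\ell$ is convex, and
\begin{equation}\label{psi}
\psi(\ba_k)=-\beta(t_k-t_1)S(\ba_k).
\end{equation}
The function $\psi$ vanishes on no nonempty open set, because $\ell$ is affine and nonconstant while $S$ has positive Laplacian away from $\bp,\bp'$.

A repeated point gives $\beta=0$. Then $\psi\le0$ on the convex hull, with equality at an interior point. By convexity, $\psi$ vanishes on the whole hull, a contradiction.

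(iii) Up to scale, the only linear relation among $\bu_2,\dots,\bu_5$ has positive coefficients. These vectors are therefore affinely independent, and $(\mathbf m,\sigma)$ is well defined.

Suppose that non-universal trajectories $\tilde\ba$ converge to $\ba$. For some fixed $r_0>0$, the tetrahedron $\tilde\ba_2\cdots\tilde\ba_5$ eventually contains the ball of radius $r_0$ about $\tilde\ba_1$. So (\ref{G}) and (\ref{psi}) apply to $\tilde\ba$. If $\beta\ge0$, then $\psi\le0$ on this tetrahedron and $\psi(\tilde\ba_1)=0$, which is impossible as in (ii). Hence $\beta<0$.

Let $\epsilon=|\tilde\ba_6-\tilde\ba_1|$, which is eventually less than $r_0$. Convexity gives
\[
\psi(\tilde\ba_6)\le(\epsilon/r_0)\max_{2\le k\le5}\psi(\tilde\ba_k).
\]
Since $S$ is 2-Lipschitz, (\ref{psi}) then yields
\[
S(\tilde\ba_6)\le(\epsilon/r_0)\bigl(S(\tilde\ba_6)+2\operatorname{diam}\tilde\ba\bigr).
\]
Thus $S(\tilde\ba_6)\to0$, and both $\bp$ and $\bp'$ tend to $\ba_1$.

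As $|G|\le1$, the triple $(\bn,\alpha,\beta)$ converges along a subsequence. In the limit, $\bn^\T\bu_k=\alpha+\beta t_k$ for $k=2,\dots,5$, and $|\alpha+\beta t_k|\le1$ for $k=1,6$. Affine independence gives $\bn=\beta\mathbf m$ and $\alpha=-\beta\sigma$. Hence $|t_k-\sigma|\le1/|\beta|=|\mathbf m|$ for $k=1,6$, contrary to (\ref{robust}).

For existence, take $\sigma=(t_2+t_5)/2$ and $L\in(t_5-\sigma,t_6-\sigma)$. For $k=2,\dots,5$, put $h_k=(t_k-\sigma)/L$ and $g_k=\sqrt{1-h_k^2}$. Let $\ba_1=\ba_6=\zero$ and
\begin{align*}
\ba_2&=[g_2;0;h_2],&\ba_3&=[-g_3;0;h_3],\\
\ba_4&=[0;g_4;h_4],&\ba_5&=[0;-g_5;h_5].
\end{align*}
Since $h_2+h_3<0<h_4+h_5$, the segment $\ba_2\ba_3$ crosses the vertical axis below the origin, and $\ba_4\ba_5$ crosses it above. So the origin is interior to the tetrahedron. Finally, $\mathbf m=[0;0;L]$ satisfies (\ref{robust}).

(iv) Parts (i)--(iii) give the upper bounds, and Theorem~\ref{t5} gives the lower bounds.
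\end{pf}

\begin{pf}{Proof of Theorem \ref{t4}}
For $K\ge3$, collinear trajectories form a null set, which we ignore when proving sufficiency.

\emph{Model II.} Necessity follows from Theorem~\ref{t5}(i) and (v). For sufficiency, consider (\ref{star}). Its parameters are $(\bq,\bq',\bQ,\alpha,\beta)$, of dimension 11, or $(\bq,\bv,\bom,\alpha,\beta)$ with $|\bom|=1$, of dimension 10. By Lemma~\ref{l1} and non-collinearity, $(\alpha,\beta)\ne0$. So $\alpha+\beta t_k$ vanishes for at most one $k$, and does so only on a hypersurface of parameters. By the same lemma, the solutions $\ba$ form a finite set off these hypersurfaces, and a set of dimension at most one on them. The non-universal trajectories therefore have dimension at most 11, which is less than $3K$ for $K\ge4$.

\emph{Model I, sufficiency.} The sets $\Gamma$ depend on at most nine parameters and have dimension at most one. Trajectories that admit a twin or a critical point thus have dimension at most $9+K$, which is less than $3K$ for $K\ge5$. For any other trajectory, a failure of identifiability requires
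\begin{equation}\label{s8}
|\ba_k-\bq|-|\ba_k-\bq'|=\alpha+\beta t_k\quad\text{for all }k,
\end{equation}
with $\bq\ne\bq'$. A failure of regularity requires
\begin{equation}\label{s7}
\bv^\T\bb_k(\bq)=\alpha+\beta t_k\quad\text{for all }k,
\end{equation}
with $\bv\ne\zero$. After normalizing $\bv$, these systems have eight and seven parameters. For fixed parameters, each $\ba_k$ lies in a set of dimension at most two. The corresponding trajectories have dimensions at most $8+2K$ and $7+2K$. They are null for $K\ge9$ and $K\ge8$, respectively. The first count is the analogue, with drift, of \cite[Theorem 6.1]{BK}.

\emph{Model I, necessity.} A solution of (\ref{s8}) or (\ref{s7}) with $\bq,\bq'\in\Omega$ makes every placement with $\bq_1=\bq$ non-identifiable or non-regular, respectively. It remains a solution when events are deleted. It is therefore enough to solve (\ref{s8}) with $K=8$, and (\ref{s7}) with $K=7$, on nonempty open sets of trajectories. By the implicit function theorem, one solution with an invertible Jacobian in the parameters suffices.

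For (\ref{s8}), take $\bq=[0;0;-1]$, $\bq'=[0;0;1]$, $\alpha=1$ and $\beta=0$. Each $\ba_k$ may then be any point $(\zeta,z)$ of a hyperboloid sheet $\Sigma$. On it, $z=(2\rho-1)/4$, where $\rho\ge3/2$ is the distance to $\bq$. Up to the signs of the columns, row $k$ of the Jacobian consists of $t_k$ and the values at $\ba_k$ of
\[
\frac{\zeta}{\rho},\quad\frac{\zeta}{\rho-1},\quad\frac12+\frac3{4\rho},\quad\frac12-\frac3{4(\rho-1)},\quad1,
\]
where each complex entry stands for two real ones.

For (\ref{s7}), normalize $\bv=[v_x;v_y;1]$. Take $\bq=\zero$, $v_x=v_y=0$, $\alpha=1/2$ and $\beta=0$. Now $\Sigma$ is the cone $b_z=1/2$ without its vertex. Up to nonzero column factors, row $k$ consists of $t_k$ and the values at $\ba_k$ of
\[
b_x/\rho,\quad b_y/\rho,\quad1/\rho,\quad b_x,\quad b_y,\quad1 .
\]

In both cases the $K-1$ listed functions are linearly independent on $\Sigma$. To see this, separate the terms by their dependence on the azimuth and then vary $\rho$. Choose $\ba_1,\dots,\ba_{K-1}\in\Sigma$ at which their evaluation matrix is invertible. A unique linear combination $H$ of the functions satisfies $H(\ba_k)=t_k$ for all $k<K$. It is not constant, so some $\ba_K\in\Sigma$ has $H(\ba_K)\ne t_K$. With this choice the Jacobian is invertible.
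\end{pf}

\begin{pf}{Proof of Theorem \ref{t5}}
(i) Rotate array 2 rigidly about a line that contains $\ba$. This changes $\bR_2$ with nonzero velocity and changes no measurement. From now on, $\ba$ is non-collinear.

(ii) If $K\le4$, then $\rank\bB\le\rank\Pi\le2$. If $\nu\le3$, the rows $[1,\bb_k^\T]$ have rank at most three. Then $\bb_k^\T\bv$ is constant for some $\bv\ne\zero$, so $\bB\bv=\zero$. In both cases, apply (\ref{nullity}).

(iii) If $\bq_1$ is in the plane, then $\bB(\bq_1)$ annihilates its normal. Otherwise, the mirror image of $\bq_1$ has the same ranges, and Proposition~\ref{p1}(ii) applies.

(iv) Either $\nu=4$ or $\nu=K=5$. If $\nu=4$, keep one event for each distinct point, relabel these $1,\dots,4$, and let $\mathcal W=\one^\perp\subset\R^4$. If $\nu=K=5$, let $\mathcal W=\spn(\one,\bt)^\perp$. In both cases, $\mathcal W$ contains a vector $\mathbf w$ with $w_k>0$ for all $k\ne3$. In the second case this holds because $t_3$ is a strictly positive convex combination of the other times.

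Extend $\mathbf w$ to a basis of $\mathcal W$. Let $F(\bq)\in\R^3$ list the inner products of $\brho(\bq)$ with this basis, and let $DF$ be its Jacobian. If $F(\bq')=F(\bq)$, then $\ff(\bq')=\ff(\bq)$ for the original trajectory. If $DF(\bq)$ is singular, then $\rank\bB(\bq)<3$. By Lemma~\ref{l3}(ii), $DF$ is invertible a.e.

The first component of $F$ satisfies
\[
h(\bq)=\sum_{k\ne3}w_k(\rho_k-\rho_3)\le h^*:=\sum_{k\ne3}w_k|\ba_k-\ba_3| .
\]
Since $\ba$ is non-collinear, equality holds only at $\bq=\ba_3$, and
\[
\limsup_{|\bq|\to\infty}h(\bq)=\Bigl|\sum_{k\ne3}w_k(\ba_k-\ba_3)\Bigr|<h^* .
\]
For small $\epsilon>0$, the set $U=\{h^*-\epsilon<h<h^*\}$ is therefore a nonempty bounded open subset of $\Omega$. The connected unbounded set $V=(h^*-\epsilon,h^*)\times\R^2$ contains $F(U)$ and is disjoint from $F(\partial U)$.

The Brouwer degree of $F$ on $U$ is constant on $V$ \cite{Deimling}. It is zero because $F(\overline U)$ is bounded. Every regular value in $V$ thus has an even number of preimages in $U$. By Sard's theorem and the a.e.\ invertibility of $DF$, the point $F(\bq)$ is a regular value for a.e.\ $\bq\in U$. Each such $\bq$ shares its image with another point of $U$, so placements with $\bq_1=\bq$ are not identifiable.

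Finally, $F(U)=F(\overline U)\cap V$ is closed in $V$. If $DF$ were invertible throughout $U$, then $F(U)$ would also be open, and hence equal to $V$. This contradicts boundedness, so some placement is not regular.

(v) Choose coordinates in $\CC\times\R$ such that $\ba_k=(Re^{\ii\theta_k},0)$, with $0=\theta_1<\theta_3<\theta_2<2\pi$. For $\phi\in(0,\theta_3)$, take the point $\bq=(Re^{\ii\phi},1)$ on the danger cylinder, and put $\lambda_k=\cot((\theta_k-\phi)/2)$.

The horizontal part of $\lambda_k\br_k$ is $\ii R(e^{\ii\theta_k}+e^{\ii\phi})$, so (\ref{flex}) holds. A nondegenerate triangle is infinitesimally rigid. Hence (\ref{lam}) holds for some nonzero $(\bv,\bom)$, and $\bv^\T\bb_k=\lambda_k\rho_k$. With $\mathbf w$ from (\ref{w3}), the function
\[
Z(\phi)=\textstyle\sum_kw_k\lambda_k|\br_k|
\]
tends to $-\infty$ as $\phi\downarrow0$ and to $+\infty$ as $\phi\uparrow\theta_3$. At a zero of $Z$ we have $\bB(\bq)\bv=\zero$, and a placement with $\bq_2=\bq$ is not regular.

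To produce a twin, we use the averaging construction of rigidity theory; see \cite{CW}. Fix a compact interval $I\subset(0,\theta_3)$ at whose ends $Z$ has opposite signs. Let $\mathbf L^0\in\R^3$ list the squared side lengths of $\ba$. For a triangle with squared sides $\mathbf L$ near $\mathbf L^0$, the construction above gives $\br_k$, $\lambda_k$ and $Z$ as smooth functions of $\mathbf L$ and $\phi\in I$. Put $\br_k^\pm=(1\pm\epsilon\lambda_k)\br_k$. By (\ref{flex}),
\[
|\br_j^\pm-\br_k^\pm|^2=L_{jk}+\epsilon^2|\lambda_j\br_j-\lambda_k\br_k|^2 .
\]

For small $\epsilon>0$, the contraction principle gives $\mathbf L(\phi,\epsilon)$ for which the right sides equal $L_{jk}^0$. This solution is continuous in $\phi$, and tends to $\mathbf L^0$ uniformly on $I$ as $\epsilon\to0$. Hence, for small $\epsilon$, all factors $1\pm\epsilon\lambda_k$ are positive, and
\[
\textstyle\sum_kw_k(|\br_k^+|-|\br_k^-|)=2\epsilon Z(\mathbf L(\phi,\epsilon),\phi)
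\]
vanishes at some $\phi\in I$.

At this $\phi$, both triangles $(\br_k^\pm)$ are congruent to $\ba$. Congruent triangles in space differ by a proper rigid motion, so $\br_k^\pm=\bQ_\pm(\ba_k-\bq^\pm)$ with $\bQ_\pm\in SO(3)$ and $\bq^\pm\in\Omega$. The $\lambda_k$ are not all zero, so the ranges differ and $\bq^+\ne\bq^-$. Thus $\bq^+$ and $\bq^-$ are twins with $\ff(\bq^+)=\ff(\bq^-)$. By Proposition~\ref{p1}(ii), a placement with $\bq_2=\bq^+$ is not identifiable.
\end{pf}

\end{document}
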